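# Optimal convergence exponents for the deep neural network approach to the linear transport equation with rough data and rough media

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liu and Mu showed that if the linear transport equation has a $C^1$ solution, then some sequence of neural networks drives both the least-squares loss and the error to zero. We remove the hypothesis on the solution and determine the rate. Suppose that the boundary and the interfaces are subanalytic, the initial and inflow data are piecewise $H^s$, and the medium is piecewise $C^r$, with any $s,r>0$. Then networks of fixed depth with $W$ polynomially bounded parameters reach a loss $O(W^{-\alpha})$ for every $\alpha<2\min\{s/5,\,r/3\}$. Neither term in the minimum can be improved. No convexity or compatibility condition is needed, and the solution may be discontinuous.

## 1. Introduction

A physics-informed neural network solves a differential equation by minimizing the squared residuals of the equation and of its initial and boundary conditions [1]. The method needs no mesh, which makes it attractive for kinetic models. The basic such model is the linear transport equation of neutron transport and radiative transfer, whose unknown depends on six variables.

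Chen, Liu and Mu [2] analyzed the deep neural network (DNN) approach for this equation. Assuming a $C^1$ solution, they proved that there are networks whose loss tends to zero, and that these converge in $L^\infty_tL^2_{x,\Omega}$. Their result gives no relation between accuracy and network size. Its hypothesis is also restrictive, since incompatible data, material interfaces and shadows all create singularities.

Related work falls into three groups.

- Residual estimates bound the error by the loss and by quadrature errors. See Mishra and Molinaro [3], the multiscale formulations [4, 5], and the recent study [6] of transport control. Such estimates do not say how small a loss a given network can reach.
- A priori rates follow from network approximation in Sobolev norms [7, 8]; see the survey [9]. If the *solution* lies in $W^{k,\infty}$, this route gives a loss of about $W^{-2(k-1)/6}$.
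- Laakmann and Petersen [10] and Dahmen [11] obtain approximation rates from assumptions on the inputs, and Cai, Chen and Liu [12] treat discontinuous solutions. These works have no scattering operator.

We know of no earlier rate for the loss, with scattering and an inflow boundary, that assumes regularity of the inputs only. We prove the following.

1) The loss can be driven to zero for all $L^2$ data and all bounded coefficients.

2) For piecewise $H^s$ data in a piecewise $C^r$ medium with subanalytic geometry, the minimal loss and the squared error of near-minimizers are $O(W^{-\alpha})$ for every
$$\alpha<\alpha_*:=2\min\{s/5,\ r/3\}.$$

3) The exponent $\alpha_*$ is optimal for the loss.

The first statement is a density argument, and the other two are the main contribution. The numbers $s/5$ and $r/3$ are the exponents for approximating the data, which have five variables, and the coefficients, which have three. Thus solving the equation costs nothing in the exponent. For $s=r=k$, the exponent improves from $2(k-1)/6$ to $2k/5$, and no smoothness of the solution is required.

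The proof writes the solution, up to a small error, as a short sum of parameter integrals of subanalytic functions. It then shows that each such integral is realized by a very small network. Several ingredients are borrowed. The view that a solution should inherit sparsity from its inputs is that of [11]. Collision expansions and the compactness of iterated scattering are classical [13], as is E. Schmidt's splitting of an operator into a finite-rank part and a small part. We truncate products as Smolyak does [14], round inputs to a grid as Yarotsky does [15], and derive lower bounds from entropy as in [16]. Tame geometry is used for approximation in [17, 18], and the emulation of algorithms by networks is developed in [19].

Section 2 introduces the equation and the assumptions. Section 3 describes the networks and the loss. Section 4 contains the theorems and proofs, and Section 5 lists what remains open.

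## 2. The transport equation

Let $X\subset\mathbb R^3$ be a bounded Lipschitz domain with outer normal $n_x$. Put $Y=(0,T)\times X$ and $K=Y\times\mathbb S^2$. Write $y=(t,x)$, $z=(y,\Omega)$ and $D=\partial_t+\Omega\cdot\nabla_x$. We consider
$$D\psi+\sigma_t\psi=\mathcal G\psi+Q\quad\text{in }K,\qquad \psi=\phi\quad\text{on }\Gamma,\tag{2.1}$$
where
$$\mathcal Gf(z)=\sigma_s(x)\int_{\mathbb S^2}g(x,\Omega\cdot\Omega')f(y,\Omega')\,d\Omega',$$
$$\Gamma=(\{0\}\times X\times\mathbb S^2)\cup\{(t,x,\Omega):0<t<T,\ x\in\partial X,\ n_x\cdot\Omega<0\}.$$
The function $\phi$ collects the initial and inflow data, and $\Gamma$ carries the unweighted surface measure. We always assume that $\sigma_t=\sigma_a+\sigma_s$, that $\sigma_a(x),\sigma_s(x),g$ are bounded, measurable and nonnegative, and that $2\pi\int_{-1}^1g(x,\mu)\,d\mu=1$. We also assume $Q\in L^2(X)$ and $\phi\in L^2(\Gamma)$.

Let $z_\rho=(y-\rho(1,\Omega),\Omega)$, and let $\tau(z)$ be the first $\rho>0$ with $z_\rho\notin K$. For $\zeta\in\Gamma$, let $\ell(\zeta)\in(0,T]$ be the first $\rho>0$ with $\zeta_{-\rho}\notin K$. By the area formula, $z_{\tau(z)}\in\Gamma$ for almost every $z$, and
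$$\int_Kf\,dz=\int_\Gamma\omega(\zeta)\int_0^{\ell(\zeta)}f(\zeta_{-\rho})\,d\rho\,d\zeta.\tag{2.2}$$
Here $\omega=1$ at $t=0$, and $\omega=|n_x\cdot\Omega|$ on the lateral boundary. Functions are extended by zero outside their domains. Define
$$\Sigma(z,\rho)=\int_0^\rho\sigma_t(x-\rho'\Omega)\,d\rho',\qquad
\mathcal Ja(z)=e^{-\Sigma(z,\tau)}a(z_\tau),\qquad
\mathcal Tb(z)=\int_0^{\tau}e^{-\Sigma(z,\rho)}b(z_\rho)\,d\rho,$$
with $\tau=\tau(z)$. Let $\mathcal J_0,\mathcal T_0$ be the same operators with $\Sigma=0$. By (2.2), all four are bounded between the relevant $L^2$ spaces. The solution of (2.1) is the unique solution in $L^2(K)$ of the Volterra equation
$$\psi=\mathcal J\phi+\mathcal T(\mathcal G\psi+Q).\tag{2.3}$$

Let $V$ be the space of functions $v=\mathcal J_0a+\mathcal T_0b$ with $a\in L^2(\Gamma)$ and $b\in L^2(K)$. For such a function $v|_\Gamma=a$ and $Dv=b$, and we set
$$\|v\|_V^2=\|v\|_{L^2(\Gamma)}^2+\|Dv\|_{L^2(K)}^2.$$
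The space $V$ contains $\psi$ and all $C^1$ functions, and $\|v\|_{L^2(K)}\le C\|v\|_V$.

For rates we need some structure. A *restricted analytic function* is analytic near $[-1,1]^d$ and is set to zero outside this cube. A set is *subanalytic*, always in the global sense, if it is defined by a formula built from polynomials, restricted analytic functions, inequalities, Boolean operations and real quantifiers. A map is subanalytic if its graph is. Polyhedra, balls, cylinders, bounded domains with analytic boundary, and their finite Boolean combinations are subanalytic.

**Assumption (H).** Let $s,r>0$. The domain $X$ is subanalytic. Each of $\sigma_a,\sigma_s,g,Q,\phi$ is a finite sum $\sum_j\mathbf 1_{E_j}f_j$ with subanalytic sets $E_j$, where:

- for $\sigma_a$ and $\sigma_s$, $f_j$ lies in the Hölder space $C^r(\mathbb R^3)$;
- for $g$, the map $\mu\mapsto f_j(\cdot,\mu)$ is $C^\infty$ from $\mathbb R$ to $C^r(\mathbb R^3)$;
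- for $Q$, $f_j\in H^r(\mathbb R^3)$;
- for $\phi$, $f_j=F_j\circ\pi_j$, where $F_j\in H^s(\mathbb R^5)$ and $\pi_j$ is a subanalytic bi-Lipschitz embedding of $E_j\subset\Gamma$ into $\mathbb R^5$.

The pieces need not match. When $X$ is subanalytic, so are $\Gamma,\tau,\ell$ and $\omega$, because they are defined from $X$ by formulas of the above kind.

## 3. The neural network approach

We use feedforward networks with input $(t,x,\Omega)\in\mathbb R^7$, activation $\bar\sigma$ and an affine output layer. For $W\ge2$, let $\mathcal N(L,W)$ be the set of networks with at most $L$ layers, at most $W$ hidden neurons, and at most $W$ nonzero weights and biases, each of modulus at most $W^L$.

We assume throughout that the activation has three properties.

- **(A1)** $\bar\sigma\in C^1(\mathbb R)$, and $\bar\sigma'$ has Lipschitz constant at most $CR^C$ on $[-R,R]$ for $R\ge1$.
- **(A2)** $\bar\sigma$ is $C^3$ near a point $\xi_0$ with $\bar\sigma''(\xi_0)\ne0$.
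- **(A3)** Some network $H:\mathbb R\to\mathbb R$ with one hidden layer satisfies $|H(\xi)-\mathbf 1_{\xi>0}|+|\xi H'(\xi)|\le C/(1+|\xi|)$.

These hold for $\tanh$ and the logistic function. They also hold for softplus, GELU and $\xi_+^k$ with integer $k\ge2$, where $H$ is a normalized finite difference of $\bar\sigma$.

### 3.1. Definition of the loss function

The total loss of [2], with the source included, is
$$\mathrm{Loss}(u)=\|Du+\sigma_tu-\mathcal Gu-Q\|_{L^2(K)}^2+\|u-\phi\|_{L^2(\Gamma)}^2.$$
The last term is the sum of the initial and boundary losses. Since $\psi$ solves (2.1),
$$\mathrm{Loss}(u)\le C\|u-\psi\|_V^2.\tag{3.1}$$

## 4. Analysis and main results

We first prepare the approximation tools. We then treat the loss, the error of the DNN solution, and optimality. Throughout, $0<\varepsilon\le1/2$. The constants $C,c>0$ may change from line to line and do not depend on the small parameters $\varepsilon,h,\delta,\lambda$.

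### 4.1. Preliminaries

We use five known results.

**(F1)** [20] Let $\theta(\xi,\rho)$ be subanalytic, with $\rho\in\mathbb R$. For each $\xi$, the line splits into a bounded number of points and open intervals on which $\theta(\xi,\cdot)$ is continuous and monotone. The endpoints can be chosen subanalytic in $\xi$.

In particular, a bounded subanalytic function has bounded variation along lines and great circles, uniformly in any parameters. On bounded sets, a shift of length $\delta$ along these curves therefore changes it by $O(\delta)$ in $L^1$ and by $O(\delta^{1/2})$ in $L^2$.

**(F2)** [21, 22] Every subanalytic function is a finite composition of constants, sums, products, restricted analytic functions and the functions $\xi^\beta\mathbf 1_{\xi>0}$ with $\beta\in\mathbb Q$. To obtain this form, apply [23, Theorem 2.4] to the graph. It gives such an expression on each of finitely many pieces, and the pieces are defined by sign conditions on such expressions. The exponent $\beta=0$ supplies their indicators.

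**(F3)** [24], [23, Theorem 1.3] If $\theta(\xi,w)$ is bounded and subanalytic, then $\int_{[0,1]^n}\theta(\xi,w)\,dw$ is a polynomial in subanalytic functions of $\xi$ and logarithms of positive subanalytic functions of $\xi$.

**(F4)** [23, Theorem 1.3 and Proposition 1.5] Let $Z_\lambda$ be subsets of a fixed cube such that $\{(\xi,\lambda):\xi\in Z_\lambda\}$ is subanalytic. If $|Z_\lambda|\to0$ as $\lambda\to0$, then $|Z_\lambda|\le C\lambda^c$.

**(F5)** [25] On a cube in $\mathbb R^d$, tensor-product splines of mesh $h$ and sufficiently high fixed degree $k$ approximate a $C^r$ function uniformly to $O(h^r)$, and an $H^s$ function in $L^2$ to $O(h^s)$. The approximant is a combination of $O(h^{-d})$ truncated powers $\prod_i(\xi_i-p_i)_+^k$, with bounded $p$ and coefficients $O(h^{-C})$. For compactly supported functions the estimates hold on all of $\mathbb R^d$.

**Tame families.** A *tame family* on a bounded subanalytic set is a family
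$$f_p(z)=\int_{[0,1]^n}\theta(z,w,p)\,dw,\qquad p\in P,$$
where $P$ is a closed cube and $\theta$ is bounded, subanalytic and uniformly Lipschitz in $p$. Examples are a single bounded subanalytic function, and the truncated powers of a fixed degree $k\ge1$.

Tame families are preserved by products, composition with subanalytic maps, extension by zero, and integration in some of the variables. On $\mathbb S^2$ we use height and azimuth as coordinates; they are subanalytic and preserve area. Finitely many tame families are contained in one, namely $\sum_jp_0^{(j)}f^{(j)}_{p^{(j)}}$ with additional parameters $p_0^{(j)}\in[0,1]$.

Let $\gamma\ge0$, and consider either the $L^2$ norm or the supremum norm. A bounded collection of functions is *$\gamma$-sparse* if for every $\eta>0$ there are a tame family and a constant $C$ with the following property. For every $\varepsilon$, each function in the collection is within $\varepsilon$ of a combination of at most $C\varepsilon^{-\gamma-\eta}$ members of the family, with coefficients bounded by $\varepsilon^{-C}$.

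Finite sums preserve $\gamma$-sparsity. The next lemma shows that products do too, with the same exponent.

**Lemma 4.1.** *Let $\mathcal B$ be a bounded bilinear map between spaces with these norms, which sends every pair of tame families into a tame family. Then it sends every pair of $\gamma$-sparse collections to a $\gamma$-sparse collection.*

**Proof.** Take differences of the approximants at accuracies $2^{-i}$. This writes the two arguments as $a=\sum_ia_i$ and $f=\sum_jf_j$. Here $\|a_i\|\le C2^{-i}$, and $a_i$ has at most $C2^{i(\gamma+\eta)}$ terms with coefficients at most $2^{Ci}$. The same holds for $f_j$.

The sum $\sum_{i+j\le n}\mathcal B(a_i,f_j)$ is within $Cn2^{-n}$ of $\mathcal B(a,f)$. It has at most $Cn^22^{n(\gamma+\eta)}$ terms, with coefficients at most $2^{Cn}$. The powers of $n$ are absorbed by increasing $\eta$ slightly. ∎

**Cheap networks.** We first work with *quadratic networks*, whose activation is $\xi_+^2$. Since $\xi^2=\xi_+^2+(-\xi)_+^2$, they realize the identity, products and truncated powers of degree at least two exactly, with fixed size.

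A construction depending on $\varepsilon$ is *cheap* if, for every $\eta>0$, it can be carried out by a quadratic network with at most $C$ layers, at most $C\varepsilon^{-\eta}$ neurons and nonzero parameters, and parameters bounded by $\varepsilon^{-C}$. Here $C$ may depend on $\eta$.

As $\eta$ is arbitrary, replacing $\varepsilon$ by a fixed power of itself preserves cheapness. So do a bounded number of products and compositions, and sums of $O(\log(1/\varepsilon))$ terms. By (F5), each $C_c^\infty$ function has cheap uniform approximations on $\mathbb R^d$.

**Lemma 4.2.** *Let $f_p$ be a tame family on a cube $I$. Uniformly in $p$, there is a cheap network that differs from $f_p$ by at most $\varepsilon$ outside a subset of $I$ of measure at most $\varepsilon$.*

**Proof.** First regard $f_p(z)$ as a single function on $I\times P$. By (F2) and (F3), it is evaluated by a fixed finite sequence of operations. A restricted analytic function can be written as $\tilde f(\xi)\prod_i(1-\mathbf 1_{\xi_i^2-1>0})$ with $\tilde f\in C_c^\infty$. So we may take the operations to be sums, products, $C_c^\infty$ functions, and the singular operations
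$$G(\xi)=\xi^\beta\mathbf 1_{\xi>0}\qquad\text{or}\qquad G(\xi)=\mathbf 1_{\xi>0}\log\xi.$$
The argument of each singular operation is a subanalytic function of $(z,p)$.

Let $Z_\lambda$ be the set where one of these arguments has modulus in $(0,\lambda)\cup(1/\lambda,\infty)$. These sets decrease to the empty set as $\lambda\to0$. By (F4), we can take $\lambda$ to be a fixed power of $\varepsilon$ with $|Z_\lambda|\le\varepsilon$.

Choose $\chi\in C_c^\infty(1/2,2)$ with $\sum_{j\in\mathbb Z}\chi(2^{-j}\xi)=1$ for $\xi>0$. Replace each $G$ by
$$G_\lambda(\xi)=\sum_{2^{|j|}\le2/\lambda}\chi(2^{-j}\xi)G(\xi).$$
Since $G_\lambda=G$ on $(-\infty,0]\cup[\lambda,1/\lambda]$, no value changes outside $Z_\lambda$.

The function $G_\lambda$ is a combination of $O(\log(1/\varepsilon))$ dilates of the fixed functions $\chi G$ and $\chi$, with coefficients at most $\varepsilon^{-C}$. It therefore has cheap uniform approximations, and it is bounded and Lipschitz with constants $\varepsilon^{-C}$. By induction along the modified sequence, all values are at most $\varepsilon^{-C}$, and small errors in the operations are amplified by at most $\varepsilon^{-C}$. Approximating each operation to a sufficiently high fixed power of $\varepsilon$ proves the assertion on $I\times P$.

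Now fix $p$, and let $k=\dim P$. Apply what we have proved with $c\varepsilon^{k+1}$ in place of $\varepsilon$, for a small $c$. By Fubini's theorem, some $p'\in P$ with $|p'-p|\le\varepsilon$ has an exceptional slice of measure at most $\varepsilon$. Freeze this $p'$ in the network. Since $|f_p-f_{p'}|\le C\varepsilon$, rescaling $\varepsilon$ finishes the proof. ∎

The loss contains derivatives and traces, so we must strengthen approximation in measure.

**Lemma 4.3.** *Let $I\subset\operatorname{int}I'$ be closed cubes in $\mathbb R^d$, let $U\in C^2(I')$, and let $h$ be small. Suppose a quadratic network $N$ satisfies $|N-U|\le h^2$ on $I'$ outside a set of measure less than $h^d$. Then there is a quadratic network $S$ with*
$$\|S-U\|_{C^1(I)}\le Ch\,(1+\|U\|_{C^2(I')}).$$
*It is assembled from $4^d$ copies of $N$ and a bounded number of networks that are cheap with respect to $h$.*

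**Proof.** By the measure bound, some grid $a+h\mathbb Z^d$ with $a\in[0,h)^d$ misses the exceptional set. Let $B$ be the centered quadratic B-spline, supported in $[-3/2,3/2]$. With $u=(\xi-a)/h$, put
$$S(\xi)=\sum_{n\in\mathbb Z^d}N(a+hn)\prod_iB(u_i-n_i).$$
This spline scheme is local and reproduces affine functions. Taylor's formula and the nodal error bound $h^2$ give the estimate. It remains to evaluate $S$ on $I$ with few neurons.

The quadratic network
$$\Theta(v)=\tfrac12\big[(32v+1)_+^2-2(32v)_+^2+(32v-1)_+^2\big]$$
equals $\mathbf 1_{v>0}$ for $|v|\ge1/32$. Let $b,m$ be positive integers, and suppose $0<v<b^m$ and $\operatorname{dist}(v,\mathbb Z)\ge1/32$. The updates
$$v\leftarrow v-b^{k-1}\sum_{i=1}^{b-1}\Theta(v-ib^{k-1}),\qquad k=m,\dots,1,$$
remove the base-$b$ digits of $v$ and leave its fractional part. They use $O(m)$ layers and $O(mb)$ neurons. Take $m$ large and fixed, and $b$ of order $h^{-1/m}$. After a translation, we obtain a cheap network $\mathrm{rd}(v)$ that returns the nearest integer whenever $|v|\le C/h$ and $\operatorname{dist}(v,\mathbb Z+\frac12)\ge1/32$.

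For all $v$ in the required range,
$$\Lambda(v):=\big[1-\mathrm{rd}(v+\tfrac1{16})+\mathrm{rd}(v-\tfrac1{16})\big]\,B\big(4(v-\mathrm{rd}\,v)\big)=\sum_{j\in\mathbb Z}B(4(v-j)).$$
Indeed, if $\operatorname{dist}(v,\mathbb Z)\le3/8$, all three roundings are exact and the bracket is one. If this distance lies in $(3/8,15/32]$, then $\mathrm{rd}\,v$ is exact and both sides vanish. In the remaining case the bracket and the right side vanish.

Grouping the indices $n$ by their residues $\kappa\in\{0,1,2,3\}^d$ modulo four gives
$$S(\xi)=\sum_\kappa N\Big(a+h\kappa+4h\,\mathrm{rd}\big(\tfrac{u-\kappa}4\big)\Big)\prod_i\Lambda\big(\tfrac{u_i-\kappa_i}4\big),$$
with $\mathrm{rd}$ applied componentwise. This is the required network. ∎

**Lemma 4.4.** *Let $v=\mathcal J_0a+\mathcal T_0b$.*

*(i) If $a$ and $b$ are bounded, then $v$ is a limit in $V$ of functions in $C^2(\mathbb R^7)$.*

*(ii) Suppose $X$ is subanalytic and $a,b$ range over tame families. Then, uniformly in their parameters, there is a cheap network $S$ with $\|S-v\|_V\le\varepsilon$.*

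**Proof.** We use a shifted Friedrichs mollifier. By the cone property, there are a finite open cover $\{O_j\}$ of $\overline Y$ and closed cubes $I_j\subset\mathbb R^4$ such that $y+\delta I_j\subset Y$ for $y\in O_j\cap\overline Y$ and small $\delta$. Take nonnegative $\chi_j\in C_c^\infty(O_j)$ with sum one near $\overline Y$. Let $M_j$ be a tensor-product cubic B-spline of integral one, supported in $I_j$. For $(y,\Omega)\in\mathbb R^7$, set
$$R_jf(y,\Omega)=\frac4{\pi\delta^{20}}\int_KM_j\Big(\frac{y'-y}\delta\Big)\big(\delta^4-|\Omega-\Omega'|^2\big)_+^3f(z')\,dz',\qquad U=\sum_j\chi_jR_jv.$$
For $y\in O_j\cap\overline Y$ and $|\Omega|=1$, the kernel is a probability density. Hence $|U|\le\|v\|_\infty$ on $\overline K$. Also $\|U\|_{C^2}\le C\delta^{-C}$.

On the support of the kernel, $|\Omega-\Omega'|\le\delta^2$, while a derivative in $y$ costs $\delta^{-1}$. Integration by parts therefore gives $DR_jv=R_jDv+O(\delta)$ at points of $K$ with $y\in O_j$. Put $e=U-v$. Since $\sum_jD\chi_j=0$ on $K$,
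$$e=\sum_j\chi_j(R_jv-v),\qquad De=\sum_j\big[(D\chi_j)(R_jv-v)+\chi_j(R_jb-b)\big]+O(\delta).\tag{4.1}$$
Both tend to zero in $L^2(K)$ as $\delta\to0$.

Along a characteristic, $\ell|e(\zeta)|^2\le2\int_0^\ell|e|^2+2\ell^2\int_0^\ell|De|^2$. Integrate this by (2.2), and use the boundedness of $e$ where $\ell\omega$ is small. For every $\lambda>0$,
$$\|e\|_{L^2(\Gamma)}^2\le\frac C\lambda\big(\|e\|_{L^2(K)}^2+\|De\|_{L^2(K)}^2\big)+C\,|\{\ell\omega<\lambda\}|.\tag{4.2}$$
The last measure tends to zero with $\lambda$. This proves (i).

In case (ii), both $v$ and $b$ belong to tame families. The operator $R_j$ averages shifts of length $O(\delta)$ along lines and great circles. Applying (F1) to the integrands that define $v$ and $b$ shows that the expressions in (4.1) are $O(\delta^{1/2})$ in $L^2$. Applying (F4) in finitely many Lipschitz graph charts gives $|\{\ell\omega<\lambda\}|\le C\lambda^c$. With $\lambda=\delta^{1/2}$, (4.2) yields $\|U-v\|_V\le C\delta^c$. Choose $\delta$ to be a fixed power of $\varepsilon$ that makes this at most $\varepsilon/2$.

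Take cubes $\overline K\subset I\subset\operatorname{int}I'$, and expand $M_j$ in truncated powers. On $I'$, the function $R_jv$ becomes a combination of boundedly many members of the tame family
$$\int_K\prod_{i=1}^4(y_i'-y_i-p_i)_+^3\,\big(p_0-|\Omega-\Omega'|^2\big)_+^3\,v(z')\,dz',$$
with coefficients at most $\delta^{-C}$. This family does not depend on $\delta$, and the $\chi_j$ have cheap uniform approximations. So, for $h$ any fixed power of $\varepsilon$, Lemma 4.2 provides a cheap network $N$ satisfying the hypothesis of Lemma 4.3. A sufficiently high power gives $\|S-U\|_V\le C\|S-U\|_{C^1(I)}\le\varepsilon/2$. ∎

Finally, we return to the activation $\bar\sigma$.

**Lemma 4.5.** *Given $L$ and a cube $I\subset\mathbb R^7$, there are $L'$ and $C$ with the following property. Every quadratic network obeying the bounds that define $\mathcal N(L,W)$ is within $W^{-L}$, in $C^1(I)$, of a member of $\mathcal N(L',CW)$.*

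**Proof.** Let $R\ge2$. By (A3), $\xi^2H(\xi/\lambda)$ is within $C\lambda R$ of $\xi_+^2$ in $C^1([-R,R])$. By (A2), if $\delta R$ is small, then
$$\frac{\bar\sigma(\xi_0+\delta\xi)+\bar\sigma(\xi_0-\delta\xi)-2\bar\sigma(\xi_0)}{\delta^2\bar\sigma''(\xi_0)}$$
is within $C\delta R^3$ of $\xi^2$ in the same norm. Products follow from squares by polarization. Hence a $\bar\sigma$-network of fixed size, with parameters at most $R^C$, approximates $\xi_+^2$ to $1/R$ in $C^1([-R,R])$.

Substitute this network for every quadratic neuron. The depth and the number of nonzero parameters grow by constant factors. In the original network, all neuron inputs and their gradients are at most $W^{C_L}$ on $I$. Since the derivative of $\xi_+^2$ is Lipschitz, induction over the layers bounds the $C^1$ error by $W^{C_L'}/R$, once $R$ is a large power of $W$. Choose this power so that the error is at most $W^{-L}$. ∎

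### 4.2. Convergence of the loss function

**Theorem 4.6.**

*(a) Without Assumption (H), there are networks $u_j$ with one hidden layer such that $\mathrm{Loss}(u_j)\to0$.*

*(b) Under Assumption (H), for every $0<\alpha<2\min\{s/5,\,r/3\}$ there are $L$ and $C$ such that*
$$\inf_{u\in\mathcal N(L,W)}\mathrm{Loss}(u)\le CW^{-\alpha}\qquad\text{for all }W\ge2.$$

**Proof.** Bounded functions are dense in $L^2$, so $C^2$ functions are dense in $V$ by Lemma 4.4(i). For any non-polynomial $C^1$ activation, networks with one hidden layer are dense in $C^1$ on cubes [26, Theorem 4.1]. Part (a) now follows from (3.1).

For part (b), put $\gamma=\max\{5/s,\,3/r\}$ and $\nu=\min\{r,1\}$. Call a function *piecewise Hölder* if it equals $\Phi\circ\theta$, where $\theta$ is a bounded subanalytic map into some $\mathbb R^d$ and $\Phi$ is locally $\nu$-Hölder on $\mathbb R^d$. This class is closed under sums, products, exponentials and subanalytic substitutions. It contains $\sigma_t,\sigma_s$ and $g$, since the indicators $\mathbf 1_{E_j}$ may be taken as components of $\theta$.

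*Step 1: the inputs and the attenuation are sparse.* By (F5), $\phi$ and $Q$ are $\gamma$-sparse in $L^2$, and $\sigma_t,\sigma_s$ are $\gamma$-sparse in the supremum norm. For $g$, first approximate each $f_j$ in $\mu$ by a spline quasi-interpolant of high degree. This uses $O(\varepsilon^{-\eta})$ B-splines, whose coefficients are bounded in $C^r(\mathbb R^3)$. Applying (F5) to these coefficients shows that $g$ is $\gamma$-sparse in the supremum norm. By Lemma 4.1, so is $\sigma_sg$.

Integration along segments preserves tame families and is bounded in the supremum norm. Hence $\Sigma$ is $\gamma$-sparse in that norm on $\{0\le\rho\le\tau(z)\}$. By Lemma 4.1, so is each fixed power $\Sigma^k$.

By (F1), $\Sigma$ is also a sum of boundedly many integrals $\int_{\rho_-}^{\rho_+}f_j(x-\rho'\Omega)\,d\rho'$ with subanalytic endpoints. Each integral is $\nu$-Hölder in $(x,\Omega,\rho_-,\rho_+)$. Thus $\Sigma=\Phi\circ\theta$ is piecewise Hölder.

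Let $B_i$ be the multilinear hat functions of mesh $h$, with nodes $\theta_i$, on a cube in $\mathbb R^d$ containing the range of $\theta$. Let $P_i$ be the Taylor polynomial of $e^{-\xi}$ of degree $m-1$ at $\Phi(\theta_i)$. Where $B_i(\theta)\neq0$, we have $|\Sigma-\Phi(\theta_i)|\le Ch^\nu$. Therefore
$$\Big|e^{-\Sigma}-\sum_iB_i(\theta)P_i(\Sigma)\Big|\le Ch^{\nu m}.$$
Take $h=\varepsilon^{1/(\nu m)}$, and replace the powers of $\Sigma$ by sparse approximants of accuracy $\varepsilon$. The error is $O(\varepsilon)$, the coefficients are at most $\varepsilon^{-C}$, and the number of terms is $O(\varepsilon^{-d/(\nu m)-\gamma-\eta})$. Since $m$ may be any fixed integer, $e^{-\Sigma}$ is $\gamma$-sparse in the supremum norm.

*Step 2: finitely many collisions preserve sparsity.* Each of $\mathcal Jf$, $\mathcal Tf$, $\mathcal Gf$ and $\sigma_tf$ is bilinear in $f$ and one of the coefficients $e^{-\Sigma}$, $\sigma_sg$, $\sigma_t$. These bilinear maps are bounded into $L^2(K)$ when the coefficient carries the supremum norm and $f$ the $L^2$ norm. They preserve tame families because $\tau$ is subanalytic. By Step 1 and Lemma 4.1, the four operators preserve $\gamma$-sparse collections in $L^2$. So does every fixed power of
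$$A=\mathcal G\mathcal T.$$

*Step 3: a finite-rank approximation of $A^2$.* Divide $K$ into $O(h^{-6})$ cells by a grid of mesh $h<1$ in $y$ and the two coordinates of $\Omega$. We construct an operator $F_h$, whose values are constant on each cell, such that
$$\|A^2-F_h\|_{L^2\to L^2}\le Ch^{\nu/8},\qquad\|F_hf\|_\infty\le Ch^{-1}\|f\|_{L^2}.\tag{4.3}$$

Writing out two flights gives
$$A^2f(z)=\int a\cdot f\big(y-\rho_1(1,\Omega_1)-\rho_2(1,\Omega_2),\Omega_2\big)\,d\rho_1\,d\Omega_1\,d\rho_2\,d\Omega_2.$$
Here $0<\rho_i<T$, and the factor $a$ is bounded and piecewise Hölder in all variables.

Discard the region where $\rho_1\le\lambda$ or $1-\Omega_1\cdot\Omega_2\le\lambda$. For each $\Omega_2$ it has measure $O(\lambda)$. By Minkowski's inequality in $y$ and the Cauchy–Schwarz inequality in $\Omega_2$, the discarded operator has norm $O(\lambda)$.

On the remaining region, fix $\Omega_2$ and change variables to
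$$(t_*,x_*)=(\rho_1+\rho_2,\ \rho_1\Omega_1+\rho_2\Omega_2).$$
This map is injective, with inverse
$$\rho_2=\frac{t_*^2-|x_*|^2}{2(t_*-x_*\cdot\Omega_2)},\qquad\rho_1=t_*-\rho_2,\qquad\Omega_1=\frac{x_*-\rho_2\Omega_2}{\rho_1}.$$
Its Jacobian is $\rho_1^2(1-\Omega_1\cdot\Omega_2)\ge\lambda^3$. So the remaining operator has a kernel $k_\lambda(z,z')$, and $\lambda^3k_\lambda$ is piecewise Hölder jointly in $(z,z',\lambda)$.

By (F1) and Hölder's inequality, a shift of length $O(h)$ in the coordinates of $z$ changes $k_\lambda$ by at most $C\lambda^{-3}h^{\nu/2}$ in $L^2$. Let $F_h$ be obtained by averaging the kernel, extended by zero, in $z$ over each grid cube. The Hilbert–Schmidt bound gives
$$\|A^2-F_h\|\le C\lambda+C\lambda^{-3}h^{\nu/2},\qquad \|F_hf\|_\infty\le C\lambda^{-3}\|f\|_{L^2}.$$
The choice $\lambda=h^{\nu/8}$ proves (4.3).

*Step 4: $D\psi$ is sparse.* Put $q=\mathcal G\psi+Q$ and $q_0=\mathcal G\mathcal J\phi+Q$. By (2.3), $q=q_0+Aq$. Let $E=A^2-F_h$. Iterating $2m$ times and telescoping $A^{2m}-E^m$ gives
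$$q=\sum_{n=0}^{2m-1}A^nq_0+\sum_{j=0}^{m-1}A^{2j}F_hE^{m-1-j}q+E^mq.\tag{4.4}$$
This identity lets us keep the number of collisions fixed as $\varepsilon\to0$.

Fix $m$ and take $h=\varepsilon^{8/(\nu m)}$. The last term of (4.4) is $O(\varepsilon)$ in $L^2$ by (4.3). The first sum is $\gamma$-sparse by Step 2.

For the second sum, (4.3) shows that each $F_hE^{m-1-j}q$ is a combination of $O(h^{-6})$ cell indicators, with coefficients $O(h^{-1})$. The collection of all cell indicators, for all $h$, is $0$-sparse in $L^2$. Indeed, each is within $\varepsilon$ of a product of six trapezoidal functions with slopes $O(\varepsilon^{-2})$, and this product is a combination of $4^6$ truncated powers. By Step 2, the images of these indicators under $A^{2j}$, $j<m$, form a $\gamma$-sparse collection.

Approximate each image to accuracy $\varepsilon h^7$. The total error is $O(\varepsilon)$, the coefficients are at most $\varepsilon^{-C}$, and the number of terms is at most
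$$Ch^{-6}(\varepsilon h^7)^{-\gamma-\eta}\le C\varepsilon^{-\gamma-2\eta},$$
provided $m$ is large in terms of $\eta$. Hence $q$ is $\gamma$-sparse. By Step 2, so is
$$D\psi=q-\sigma_t(\mathcal J\phi+\mathcal Tq).$$

*Step 5: assembling the network.* Fix $\eta>0$. In the identity $\psi=\mathcal J_0\phi+\mathcal T_0D\psi$, replace $\phi$ and $D\psi$ by their sparse approximants. By the definition of the norm of $V$,
$$\Big\|\psi-\sum_{i=1}^Mc_iv_i\Big\|_V\le2\varepsilon,\qquad M\le C\varepsilon^{-\gamma-\eta},\qquad\sum_i|c_i|\le\varepsilon^{-C_1}.$$
Each $v_i$ has the form treated in Lemma 4.4(ii), with tame families independent of $\varepsilon$.

Approximate each $v_i$ in $V$ to accuracy $\varepsilon^{C_1+1}$, taking the exponent in the definition of cheapness to be $\eta/(C_1+1)$. Each network has bounded depth and size $O(\varepsilon^{-\eta})$. Pad these networks to a common depth and add them with the coefficients $c_i$. The result is a quadratic network of size $O(\varepsilon^{-\gamma-2\eta})$, with parameters at most $\varepsilon^{-C}$, within $3\varepsilon$ of $\psi$ in $V$.

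Lemma 4.5 and (3.1) now give $u\in\mathcal N(L,C\varepsilon^{-\gamma-2\eta})$ with $\mathrm{Loss}(u)\le C\varepsilon^2$, where $L$ does not depend on $\varepsilon$. Since $2/\gamma=2\min\{s/5,r/3\}$ and $\eta$ is arbitrary, part (b) follows. ∎

**Remark 4.7.** The two-beam test of [2] starts with no particles and prescribes a constant positive inflow. Its three-dimensional analogue has no solution continuous on $\overline K$, so the theorem of [2] does not apply. With piecewise constant coefficients in a subanalytic geometry, it satisfies (H) for all $s$ and $r$. Theorem 4.6 then gives every algebraic order.

### 4.3. Convergence of the DNN solution

**Theorem 4.8.** *Every $u\in C^1(\mathbb R^7)$ satisfies*
$$\sup_{0\le t\le T}\|u(t)-\psi(t)\|_{L^2(X\times\mathbb S^2)}^2\le(1+T)\,\mathrm{Loss}(u).\tag{4.5}$$
*Assume (H), and let $\alpha,L$ be as in Theorem 4.6(b). If $u_W\in\mathcal N(L,W)$ minimizes the loss to within $W^{-\alpha}$, then*
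$$\sup_{0\le t\le T}\|u_W(t)-\psi(t)\|_{L^2(X\times\mathbb S^2)}\le CW^{-\alpha/2}.$$

**Proof.** We use the energy argument of [2], keeping the sign of the collision term. Put $e=u-\psi$ and $f=De+\sigma_te-\mathcal Ge$. The normalization of $g$ and the Schur test give $\langle\mathcal Ge-\sigma_te,e\rangle\le0$ in $L^2(X\times\mathbb S^2)$.

Integrate $D(e^2)=2e\,De$ along characteristics up to time $t$. Dropping the outgoing flux and using $\omega\le1$, we obtain
$$\|e(t)\|^2\le\|e\|_{L^2(\Gamma)}^2+2\int_0^t\|f(t')\|\,\|e(t')\|\,dt'.$$
Hence $\|e(t)\|\le\|e\|_{L^2(\Gamma)}+\sqrt T\,\|f\|_{L^2(K)}$. The Cauchy–Schwarz inequality gives (4.5), and Theorem 4.6(b) gives the rate. ∎

### 4.4. Optimality of the exponent

**Theorem 4.9.** *Let $X$ be any bounded subanalytic Lipschitz domain, and let $s,r>0$. Take $\sigma_s=1$, $g=1/(4\pi)$ and $Q=0$.*

*(i) Let $\sigma_a=0$. There is an $H^s$ initial datum, with zero inflow, for which $\inf_{\mathcal N(L,W)}\mathrm{Loss}$ is not $O(W^{-\alpha})$ for any $L$ and any $\alpha>2s/5$. The same holds with the loss replaced by the left side of (4.5).*

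*(ii) Let $\phi=1$. There is a nonnegative $\sigma_a\in C^r(\mathbb R^3)$ for which $\inf_{\mathcal N(L,W)}\mathrm{Loss}$ is not $O(W^{-\alpha})$ for any $L$ and any $\alpha>2r/3$.*

**Proof.** Fix a cube $I\supset\overline K$. The class $\mathcal N(L,W)$ has at most $W^{CW}$ architectures and patterns of nonzero parameters. For each of them, (A1) shows that the map from the parameters to $C^1(I)$ has Lipschitz constant at most $W^C$. Thus $\mathcal N(L,W)$ is covered by
$$\exp\big(CW\log(W/\varepsilon)\big)\tag{4.6}$$
sets of diameter $\varepsilon$ in $C^1(I)$.

In case (i), let $\mathcal X$ be the $H^s$ closure of the smooth initial data supported in a small coordinate cube of $X\times\mathbb S^2$. In case (ii), let $\mathcal X=\{\sigma_a:\|\sigma_a-1\|_{C^r}\le1\}$. Both are complete metric spaces.

Given $L,M$ and $\alpha$ above the stated threshold, let $\mathcal F\subset\mathcal X$ consist of the inputs for which every $W$ admits some $u\in\mathcal N(L,W)$ with
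$$\|u(0)-\phi(0)\|_{L^2}^2\le MW^{-\alpha}\ \text{ in case (i)},\qquad\mathrm{Loss}(u)\le MW^{-\alpha}\ \text{ in case (ii)}.$$

Take $W=\lceil\varepsilon^{-2/\alpha}\rceil$. We claim that two inputs in $\mathcal F$ whose networks lie in the same covering set are within $C\varepsilon$ in $L^2$. In case (i) this is the triangle inequality. In case (ii), either network $u$ has loss $O(\varepsilon^2)$ for both coefficients $\sigma_a$ and $\sigma_a'$. Subtracting the two residuals gives $\|(\sigma_a-\sigma_a')u\|_{L^2(K)}\le C\varepsilon$. By (4.5), we may replace $u$ here by the solution $\psi$ for $\sigma_a$. By positivity in (2.3), $\psi\ge\mathcal J1\ge e^{-3T}$, and the claim follows.

By (4.6), the logarithm of the $\varepsilon$-covering number of $\mathcal F$ in $L^2$ is therefore $O(\varepsilon^{-2/\alpha}\log(1/\varepsilon))$. The same holds for its closure in $\mathcal X$.

For a nonempty open subset of $\mathcal X$ and small $\varepsilon$, this logarithm is at least $c\varepsilon^{-5/s}$ in case (i), and at least $c\varepsilon^{-3/r}$ in case (ii). To see the first bound, add bumps of height $\pm ch^s$ on about $h^{-5}$ disjoint cubes of side $h$. There are $\exp(ch^{-5})$ sign patterns that differ pairwise in a fixed proportion of places, and the resulting functions are $ch^s$-separated in $L^2$. The second bound is proved in the same way.

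It follows that $\mathcal F$ is nowhere dense. By Baire's theorem, some input lies outside all the sets $\mathcal F$ with integer $L,M$ and rational $\alpha$ above the threshold. This proves (ii). It also proves (i), because both the loss and the left side of (4.5) dominate $\|u(0)-\phi(0)\|_{L^2}^2$. ∎

## 5. Conclusions and future work

For the inflow problem, the convergence theorem of [2] holds without any smoothness of the solution. Under Assumption (H), the optimal exponent of the loss is $2\min\{s/5,r/3\}$, the same as for the squared error in approximating the inputs themselves.

Several questions remain. The depth and the constants depend on $\alpha$ and are not explicit, and we do not treat the endpoint $\alpha=\alpha_*$. The term $r/3$ is shown to be optimal for the loss, and the error alone might converge faster. Our rates do not cover interfaces of finite smoothness or the specular reflection condition mentioned in [2]. Finally, like the theorems of [2], ours concern the integral loss; they say nothing about its quadrature or about the convergence of a training algorithm.

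## References

[1] M. Raissi, P. Perdikaris, G. E. Karniadakis, Physics-informed neural networks, *J. Comput. Phys.* 378 (2019).

[2] Z. Chen, L. Liu, L. Mu, Solving the linear transport equation by a deep neural network approach, arXiv:2102.09157.

[3] S. Mishra, R. Molinaro, Physics informed neural networks for simulating radiative transfer, arXiv:2009.13291.

[4] Y. Lu, L. Wang, W. Xu, Solving multiscale steady radiative transfer equation using neural networks with uniform stability, arXiv:2110.07037.

[5] S. Jin, Z. Ma, K. Wu, Asymptotic-preserving neural networks for multiscale time-dependent linear transport equations, arXiv:2111.02541.

[6] T. Pryer, N. Rekatsinas, Residual minimisation for transport-based optimal control, arXiv:2610.02499.

[7] I. Gühring, M. Raslan, Approximation rates for neural networks with encodable weights in smoothness spaces, *Neural Networks* 134 (2021).

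[8] T. De Ryck, S. Lanthaler, S. Mishra, On the approximation of functions by tanh neural networks, arXiv:2104.08938.

[9] T. De Ryck, S. Mishra, Numerical analysis of physics-informed neural networks and related models in physics-informed machine learning, arXiv:2402.10926.

[10] F. Laakmann, P. Petersen, Efficient approximation of solutions of parametric linear transport equations by ReLU DNNs, arXiv:2001.11441.

[11] W. Dahmen, Compositional sparsity, approximation classes, and parametric transport equations, arXiv:2207.06128.

[12] Z. Cai, J. Chen, M. Liu, Least-squares ReLU neural network (LSNN) method for linear advection-reaction equation, arXiv:2105.11632.

[13] M. Mokhtar-Kharroubi, *Mathematical Topics in Neutron Transport Theory*, World Scientific, 1997.

[14] S. A. Smolyak, Quadrature and interpolation formulas for tensor products of certain classes of functions, *Dokl. Akad. Nauk SSSR* 148 (1963).

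[15] D. Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, *Proc. COLT*, 2018.

[16] H. Bölcskei, P. Grohs, G. Kutyniok, P. Petersen, Optimal approximation with sparsely connected deep neural networks, *SIAM J. Math. Data Sci.* 1 (2019).

[17] G. Bareilles, J. Aspman, J. Nemecek, J. Marecek, Piecewise polynomial regression of tame functions via integer programming, arXiv:2311.13544.

[18] C. Kinn, P. Petersen, Fast approximation and learning of binary classification tasks in o-minimal structures using ReLU neural networks, arXiv:2607.01266.

[19] A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins, H. Sáez de Ocáriz Borde, Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation, arXiv:2606.26705.

[20] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996).

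[21] J. Denef, L. van den Dries, $p$-adic and real subanalytic sets, *Ann. of Math.* 128 (1988).

[22] L. van den Dries, A. Macintyre, D. Marker, The elementary theory of restricted analytic fields with exponentiation, *Ann. of Math.* 140 (1994).

[23] R. Cluckers, D. J. Miller, Stability under integration of sums of products of real globally subanalytic functions and their logarithms, *Duke Math. J.* 156 (2011); arXiv:0911.4373.

[24] G. Comte, J.-M. Lion, J.-P. Rolin, Nature log-analytique du volume des sous-analytiques, *Illinois J. Math.* 44 (2000).

[25] L. L. Schumaker, *Spline Functions: Basic Theory*, 3rd ed., Cambridge University Press, 2007.

[26] A. Pinkus, Approximation theory of the MLP model in neural networks, *Acta Numerica* 8 (1999).
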